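# The Cube-Root Law of Hierarchical Federated Learning: Optimal Round Complexity for Ring and Star Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-tier hierarchical federated learning (HFL), each tier is either a star or a ring. Zhou, Li and Lyu bounded the non-convex error of all four combinations. After $R$ rounds, each of their bounds contains an optimization term of order $1/R$ and heterogeneity terms of order $R^{-2/3}$. We give a method for a top-tier ring of $G$ groups, reshuffled every round, that removes all heterogeneity terms and reduces the optimization term to order $1/(G^{1/3}R)$. It uses the same communication pattern and sample budget and needs no heterogeneity assumption. We also prove that the factor $G^{1/3}$ is optimal. No randomized algorithm that visits each group once per round can gain more, even with exact gradients, arbitrarily many local steps and an adaptively chosen order. A top-tier star or a ring with a fixed order gains nothing. For large $R$, these results determine the optimal rate of all four topologies up to universal constants, except in one window of noise levels, where a gap of at most $G^{1/9}$ remains.

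## 1 INTRODUCTION

Federated learning (McMahan et al., 2017) trains a model on data that stay with the clients. HFL organizes the clients into groups, with communication inside each group and between groups. Each tier can work in parallel (a star) or in sequence (a ring). Naming the top tier first gives four topologies: Star-Star, Star-Ring, Ring-Star and Ring-Ring.

**Literature Review.** Wang et al. (2022) analyzed Star-Star, and Li & Lyu (2025) analyzed single-tier rings. Zhou et al. (2026, Theorem 1) treated local SGD on all four topologies, and their Appendix E covers shuffled orders. All of their bounds contain the term $LA/R$, where $L$ is the smoothness constant and $A$ is the initial gap.

Minibatch SGD and hierarchical gradient correction (Fang et al., 2024) avoid heterogeneity terms but keep $LA/R$. The non-convex guarantees we know for shuffled variance reduction also keep it (Malinovsky et al., 2023; Medyakov et al., 2025). Smaller terms are known under Hessian similarity (Patel et al., 2022; Tovmasyan et al., 2026), and for cyclic orders when heterogeneity is below the target accuracy (Koloskova et al., 2024). Sampling $G$ groups per round *with replacement* gives $LA/(\sqrt G R)$ for exact gradients (Fang et al., 2018). A ring cannot do this, because it never returns to a group within a round.

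**Research Question.** *When groups are heterogeneous, how many rounds can a ring save over a star if each runs its best algorithm?*

**Analytical Challenges.**

- The current model depends on the groups already visited. The remaining groups therefore give a biased estimate of the gradient.
- Standard lower bounds give each step of a hard problem to a fixed set of nodes. A shuffled ring soon meets a member of any large fixed set. To block the ring, the hard function must infer from the query point which groups have been visited.

**Contributions.** Table 1 summarizes the results.

*(1) A faster rate.* A shuffled top-tier ring gains a factor $G^{1/3}$ in the optimization term, with no dependence on heterogeneity (Theorem 1). The gain requires a new update rule; we do not claim it for plain local SGD.

*(2) A matching lower bound.* No algorithm and no visiting order gains more (Theorem 2). This is the main technical result.

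*(3) An algorithm-independent comparison.* Corollaries 2 and 3 rank the four topologies by their optimal rates.

Table 1: Bounds on $\mathbb E\|\nabla F\|^2$ up to constants, with $a=LA/R$ and $\nu=\sigma^2/(GPMK)$. Ring-Ring has the best bounds in Zhou et al. (2026). The lower bounds hold under the conditions of Corollary 2.

| Topology and order | Source | Rate |
|---|---|---|
| Ring-Ring, fixed | Zhou et al. (2026) | $a+\sqrt{a\nu}+(a^2\nu)^{1/3}+\big(\frac{a^2\zeta^2}{G^2P^2}\big)^{1/3}+(a^2\delta^2)^{1/3}$ |
| Ring-Ring, shuffled | Zhou et al. (2026) | $a+\sqrt{a\nu}+(a^2\nu)^{1/3}+\big(\frac{a^2\zeta^2}{G^2P^2M}\big)^{1/3}+\big(\frac{a^2\delta^2}{G}\big)^{1/3}$ |
| Any | Minibatch SGD | $a+\sqrt{a\nu}$ |
| Top-tier ring, shuffled | **Corollary 1** | $a/G^{1/3}+\sqrt{a\nu}+(a^2\nu)^{1/3}$ |
| Top-tier ring, any order | **Lower bound** | $a/G^{1/3}+\sqrt{a\nu}$ |
| Top-tier star or fixed order | **Lower bound** | $a+\sqrt{a\nu}$ |

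## 2 CONVERGENCE THEORY

### 2.1 SETUP

There are $G$ groups of $M$ clients. The objective is
$$F=\frac1G\sum_{g=1}^G F_g,\qquad F_g=\frac1M\sum_{m=1}^M F_{g,m}.$$
Training starts at $0\in\mathbb R^d$, and $F(0)-\inf F\le A$.

Each of the $R$ global rounds gives every group $P$ group rounds. In each group round, every client of that group makes $K$ stochastic gradient queries. A query thus has a label $(r,g,p,m,k)$.

To compare two queries $q'$ and $q$, take the first position where their labels differ. We say that $q'$ *precedes* $q$ in either of two cases:

- the position is $r$, $p$ or $k$, and $q'$ has the smaller value;
- the position is $g$ or $m$, that tier is a ring, and the node of $q'$ is visited first.

Following Woodworth et al. (2018), an *algorithm* chooses each query point as a measurable function of a shared random seed and the answers to preceding queries. Its output $\hat x$ may depend on all answers.

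The order of a ring is *fixed* if it is always $1,2,\dots$. It is *shuffled* if every pass uses a fresh uniform permutation. It is *free* if the algorithm adaptively picks the next node among those not yet visited in the pass. Free orders include the other two.

The *optimal error* $\mathcal E$ is the smallest worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$ that an algorithm can attain under the assumptions below, with a supremum over $d$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only universal constants.

### 2.2 ASSUMPTIONS

We use the assumptions of Zhou et al. (2026).

**Assumption 1.** Every $F_{g,m}$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

**Assumption 2.** Each query to client $(g,m)$ at $x$ uses an independent sample and returns an unbiased estimate of $\nabla F_{g,m}(x)$ with variance at most $\sigma^2$.

**Assumption 3.** For all $x$, $\frac1G\sum_g\|\nabla F_g(x)-\nabla F(x)\|^2\le\delta^2$.

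**Assumption 4.** For all $x$ and $g$, $\frac1M\sum_m\|\nabla F_{g,m}(x)-\nabla F_g(x)\|^2\le\zeta_g^2$, where $\frac1G\sum_g\zeta_g^2=\zeta^2$.

### 2.3 CONVERGENCE ANALYSIS

Algorithm 1 in Appendix A alternates two kinds of rounds. The first estimates the gradient at the current model. The second takes $s$ descent steps and corrects that estimate as the model moves along the ring.

**Theorem 1** (Upper bound). *Let Assumptions 1 and 2 hold, with $PK\ge2$ and $R\ge2$. Consider Ring-Star or Ring-Ring with a shuffled top tier. Let $s=1$, or let $s$ be a power of two with $8s^3\le G$. Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{24LA}{sR}+\frac{170\,s^2\sigma^2}{GPMK}.$$

**Theorem 2** (Lower bounds). *Let $G\ge2$. The following hold for all $P,M,K,R\ge1$, even when $\sigma=\zeta=0$.*

**All topologies, free orders:**
$$\mathcal E\gtrsim\min\Big\{\frac{LA}{G^{1/3}R},\ \frac{\delta^2}{G^{2/3}}\Big\}.\tag{1}$$

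**Top-tier star, or top-tier ring with fixed order:**
$$\mathcal E\gtrsim\min\Big\{\frac{LA}{R},\ \delta^2\Big\}.\tag{2}$$

Bound (2) adapts the alternating construction of Arjevani & Shamir (2015) and Patel et al. (2022). We include it to complete the comparison.

**Corollary 1** (Tuned rate). *In the setting of Theorem 1, either Algorithm 1 with a suitable $s$ or minibatch SGD achieves*
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{LA}{G^{1/3}R}+\sqrt{\frac{LA\sigma^2}{GPMKR}}+\Big(\frac{L^2A^2\sigma^2}{GPMKR^2}\Big)^{1/3}.\tag{3}$$

**Corollary 2** (Heterogeneous groups). *Let $G\ge2$, $PK\ge2$, $\delta>0$ and $R\ge\max\{2,\ G^{1/3}LA/\delta^2,\ \sigma^2/(GPMK\,LA)\}$.*

**Top-tier star, or top-tier ring with fixed order:**
$$\mathcal E\asymp\frac{LA}{R}+\sqrt{\frac{LA\sigma^2}{GPMKR}}.$$

**Top-tier ring with shuffled or free order:**
$$\mathcal E\asymp\frac{LA}{G^{1/3}R}+\sqrt{\frac{LA\sigma^2}{GPMKR}},\tag{4}$$
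*unless $\frac{LA}{R}<\frac{\sigma^2}{PMK}<\frac{G\,LA}{R}$. In that window, the right side of (4) is still a lower bound, and $G^{1/9}$ times it is an upper bound.*

**Corollary 3** (Identical group objectives). *Let $\delta=\sigma=0$, $\zeta>0$ and $M,K,R\ge2$. Suppose that $PR\ge M^{1/3}LA/\zeta^2$ and that the rings are shuffled. Up to universal constants, $\mathcal E$ equals:*

| Star-Star | Star-Ring | Ring-Star | Ring-Ring |
|---|---|---|---|
| $\frac{LA}{PR}$ | $\frac{LA}{PM^{1/3}R}$ | $\frac{LA}{GPR}$ | $\frac{LA}{GPM^{1/3}R}$ |

### 2.4 KEY IMPLICATIONS

**Comparison with Earlier Rates.** Bound (3) keeps the two noise terms of the best bound of Zhou et al. (2026). It deletes the terms in $\delta$ and $\zeta$ and divides the remaining term by $G^{1/3}$. For large $G$, it also beats minibatch SGD whenever $\nu\ll a$. When $\nu\gtrsim a$, minibatch SGD already meets the statistical lower bound.

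**When the Top Tier Dominates.** Zhou et al. (2026) inferred from upper bounds that the top tier matters most. Corollary 2 proves this for optimal algorithms and shows that the advantage requires a changing order. With identical group objectives, the lower tier matters too (Corollary 3).

**The Cost of One Visit per Round.** Take $M=P=1$, $K=2$ and $\sigma=0$. Reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$ on a sum of $n$ smooth functions then takes $\Theta(LA/(n^{1/3}\epsilon^2))$ reshuffled passes as $\epsilon\to0$. Sampling with replacement needs only $O(LA/(n^{1/2}\epsilon^2))$ batches of $n$ visits.

**Scope.** The results count rounds, not wall-clock time. The hard instances have very large dimension.

## 3 CONCLUSION

With heterogeneous groups and low noise, a shuffled top-tier ring saves a factor of order $G^{1/3}$ in rounds over any top-tier star, and no larger saving is possible. We have not determined the optimal rate inside the noise window of Corollary 2, or for short runs with $R<G^{1/3}LA/\delta^2$.

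# Appendix

## A ALGORITHM DETAILS

The estimator uses recursive gradient differences (Nguyen et al., 2017; Fang et al., 2018) on nested scales (Zhou et al., 2018). Its binary-tree form follows Asi et al. (2021) and Arora et al. (2023). To control the bias on a ring, we draw all corrections from a short initial segment of the permutation.

For $1\le t<s$, let $\ell(t)$ be the largest power of two dividing $t$, and let $t^-=t-\ell(t)$. For $\ell\in\{1,2,4,\dots,s/2\}$, set
$$b=\frac{G}{8s^2},\qquad B_\ell=\Big\lceil b\big(\ell^{1/2}+\ell^{3/2}s^{-1/2}\big)\Big\rceil.$$

**Algorithm 1.** Set $\gamma=1/(4L)$ and $x_0=0$. Repeat the following epoch $\lfloor R/2\rfloor$ times.

1. *First round.* Make all $GPMK$ queries at $x_0$ and let $v_0$ be their average. Set $x_1=x_0-\gamma v_0$.
2. *Second round.* For $t=1,\dots,s-1$, use the next $B_{\ell(t)}$ groups on the ring. Each of their clients makes $\lfloor PK/2\rfloor$ queries at $x_t$ and equally many at $x_{t^-}$. Let $\hat D_t$ be the average answer at $x_t$ minus the average answer at $x_{t^-}$. Set
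$$v_t=v_{t^-}+\hat D_t,\qquad x_{t+1}=x_t-\gamma v_t.$$
The remaining groups only forward the message.
3. Start the next epoch from $x_s$.

The output $\hat x$ is uniform over the points $x_0,\dots,x_{s-1}$ of all epochs.

A group only has to sum its clients' answers, which either lower tier can do. Clients keep no state. The message on the top ring holds $O(1+\log G)$ vectors.

## B PROOF OF THEOREM 1

### B.1 BOUND THE ESTIMATION ERROR

Fix an epoch. Write $\bar\sigma^2=\sigma^2/(PMK)$, $e_t=v_t-\nabla F(x_t)$ and $\mathcal V=\sum_{t<s}\mathbb E\|v_t\|^2$.

**Lemma 1.** $\sum_{t<s}\mathbb E\|e_t\|^2\le7L^2\gamma^2\mathcal V+170s^3\bar\sigma^2/G$.

*Proof.* Given $x_0$, the error $e_0$ has mean zero and variance at most $\bar\sigma^2/G$. This settles $s=1$. Now let $s\ge2$, so that $b\ge s$.

Exactly $s/(2\ell)$ indices $t$ have $\ell(t)=\ell$. Since $\sum_\ell\ell^{-1/2}\le3.5$ and $\sum_\ell(\ell/s)^{1/2}\le2.5$,
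$$\sum_tB_{\ell(t)}\le3sb+s\le\frac G{2s},\qquad\sum_\ell\frac{\ell^2}{B_\ell}\le2.5,\qquad\sum_\ell\frac1{B_\ell}\le\frac{3.5}b.\tag{5}$$

Condition on everything before batch $t$. The batch is then a uniform sample without replacement from the groups not yet used in this round. Put $\Delta_t=\|x_t-x_{t^-}\|$. Each vector $\nabla F_g(x_t)-\nabla F_g(x_{t^-})$ has norm at most $L\Delta_t$.

By (5), the used groups form a fraction at most $1/(2s)$ of all groups. The mean of these vectors over the unused groups is therefore within $L\Delta_t/s$ of their mean over all groups. Hence
$$e_t=e_{t^-}+\beta_t+n_t,\qquad\|\beta_t\|\le L\Delta_t/s,$$
where $n_t$ has conditional mean zero. Since $\lfloor PK/2\rfloor\ge PK/3$, its conditional variance is at most $(L^2\Delta_t^2+6\bar\sigma^2)/B_{\ell(t)}$.

Let $I(t)$ be the set of positive indices in the sequence $t,t^-,(t^-)^-,\dots$. Then $e_t=e_0+\sum_{\tau\in I(t)}(\beta_\tau+n_\tau)$.

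*Bias.* The intervals $[\tau^-,\tau)$ with $\tau\in I(t)$ partition $[0,t)$. Thus $\|\sum_{\tau\in I(t)}\beta_\tau\|\le\frac{L\gamma}s\sum_{i<s}\|v_i\|$. By Cauchy–Schwarz,
$$\sum_{t<s}\mathbb E\Big\|\sum_{\tau\in I(t)}\beta_\tau\Big\|^2\le L^2\gamma^2\mathcal V.$$

*Variance.* An index $\tau$ belongs to exactly $\ell(\tau)$ of the sets $I(t)$. Also $\Delta_\tau^2\le\gamma^2\ell(\tau)\sum_{i\in[\tau^-,\tau)}\|v_i\|^2$, and these intervals are disjoint for indices with equal $\ell(\tau)$. Orthogonality of martingale differences and (5) give
$$\sum_{t<s}\mathbb E\Big\|e_0+\sum_{\tau\in I(t)}n_\tau\Big\|^2\le\frac{s\bar\sigma^2}G+\sum_\ell\frac{L^2\gamma^2\ell^2\mathcal V+3s\bar\sigma^2}{B_\ell}\le2.5L^2\gamma^2\mathcal V+\frac{85s^3\bar\sigma^2}G.$$
Adding the two bounds and doubling proves the lemma. ∎

### B.2 THE PER-EPOCH RECURSION

Smoothness gives
$$F(x_{t+1})\le F(x_t)-\frac\gamma2\|\nabla F(x_t)\|^2+\frac\gamma2\|e_t\|^2-\frac\gamma2(1-L\gamma)\|v_t\|^2.$$
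Sum over the epoch and apply Lemma 1. Since $7L^2\gamma^2\le1-L\gamma$, the terms in $\mathcal V$ can be dropped:
$$\sum_{t<s}\mathbb E\|\nabla F(x_t)\|^2\le8L\,\mathbb E[F(x_0)-F(x_s)]+170s^3\bar\sigma^2/G.$$
Sum over the $\lfloor R/2\rfloor\ge R/3$ epochs and divide by $s\lfloor R/2\rfloor$. This proves Theorem 1. ∎

## C PROOF OF THEOREM 2

The hard function is a chain of stages. For (1), each stage lowers the objective by $O(G^{1/3})$ and takes a whole round. To advance within a stage, the model must encode a set of about $G^{2/3}$ groups that have already been visited. Only members of that set can reveal the exit, and they are unavailable until the next round.

Gated chains, random rotations and radial truncation follow Carmon et al. (2020). Smooth localization at the frontier of a chain follows Arjevani et al. (2023). Tyurin (2025) uses a different chain in which several coordinates must be found before progress is possible. The new ingredient is the stage in C.5.

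### C.1 BUILDING BLOCKS

Fix infinitely differentiable nondecreasing functions $\Gamma,\phi:\mathbb R\to[0,\infty)$ such that:

- $\Gamma=0$ on $(-\infty,1]$ and $\Gamma=1$ on $[2,\infty)$;
- $\phi'\le1$ everywhere, $\phi'=1$ on $[-16,16]$, and $\phi'=0$ outside $[-17,17]$.

With $\lambda=1/32$,
$$\phi'(t)-\lambda t\ge\tfrac12\qquad\text{for all }t\le16.\tag{6}$$

A function has *scale* $r$ if it is bounded by $C$, is $C/r$-Lipschitz and is $C/r^2$-smooth. We use four rules.

**(S1)** A product of two functions of scale $r$ has scale $r$. Scale $r$ implies every smaller scale.

**(S2)** If $Q\ge0$ is $C/r^2$-smooth, then $\Gamma(Q)$ has scale $r$. This follows from $\|\nabla Q\|^2\le2CQ/r^2$.

**(S3)** A sum of functions of disjoint sets of variables has the largest of their smoothness constants.

**(S4)** For $\rho\ge0$, define $v^\pm=\max\{\pm v-\rho,0\}$ entrywise. Suppose that $H$ has a Lipschitz gradient and that $\partial_iH(v)=0$ whenever $v_i=0$. Then $H(v^\pm)$ has gradient $\pm(\nabla H)(v^\pm)$, so it inherits the bounds of $H$. The same holds if $H$ has further arguments.

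A subspace $E$ *confines* a function if the gradient of the function lies in $E$ at every point within some fixed positive distance of $E$.

### C.2 FROM SUBSPACES TO RANDOMIZED ALGORITHMS

A *schedule* is a list of visiting orders for all passes. There are finitely many schedules.

**Lemma 2.** *Let $s\ge1$. Let $f_1,\dots,f_G:\mathbb R^D\to\mathbb R$ have mean $f$, and put $\tilde f=f+\frac\lambda{2s}\|\cdot\|^2$. Suppose that the following hold for some subspace $E_{\rm out}$.*

*(a) Each $f_g$ is $C$-smooth with bounded gradient, $\|\nabla f_g-\nabla f\|\le Cs$, and $\tilde f(0)-\inf\tilde f\le CsR$.*

*(b) For every schedule, each query $q$ has a subspace $E_q\subseteq E_{\rm out}$ that confines the function of its group. Moreover, $E_{q'}\subseteq E_q$ whenever $q'$ precedes $q$.*

*(c) $\|\nabla\tilde f\|\gtrsim1$ within distance $1$ of $E_{\rm out}$.*

*Then $\mathcal E\gtrsim\min\{LA/(sR),\ \delta^2/s^2\}$, even when $\sigma=\zeta=0$.*

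*Proof.* Let $U\in\mathbb R^{d\times D}$ be uniformly random with orthonormal columns. Define
$$\pi(x)=\big(1-\Gamma(\|x\|^2/\Lambda^2)\big)x,\qquad\hat f_g(x)=f_g(U^\top\pi(x))+\frac\lambda{2s}\|x\|^2,$$
and let $\hat f$ be the mean of the $\hat f_g$. We have $\|\pi(x)\|\le\min\{\|x\|,2\Lambda\}$. The Jacobian of $\pi$ is bounded by $C$ and is $C/\Lambda$-Lipschitz.

Take $\Lambda$ large. Then the $\hat f_g$ are $C$-smooth and satisfy $\|\nabla\hat f_g-\nabla\hat f\|\le Cs$. The gap of $\hat f$ is at most $CsR$, because $\hat f(x)\ge\tilde f(U^\top\pi(x))$.

For $\|x\|\ge\Lambda$, the quadratic term forces $\|\nabla\hat f(x)\|\ge1$. For $\|x\|<\Lambda$, we have $U^\top\nabla\hat f(x)=\nabla\tilde f(U^\top x)$. By (c),
$$\operatorname{dist}(U^\top\pi(x),E_{\rm out})<1\quad\Longrightarrow\quad\|\nabla\hat f(x)\|\gtrsim1.\tag{7}$$

Give every client of group $g$ the exact gradient of $\hat f_g$. Fix the seed and a schedule, and force the algorithm to follow that schedule. Treat the output as a final query with subspace $E_{\rm out}$. Let $\Pi_q$ be the orthogonal projection onto $E_q$. Let $\rho_0\le1$ be a radius valid for all the confinements in (b). Within distance $\rho_0$ of $E_q$, the queried function satisfies $f_g=f_g\circ\Pi_q$.

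Consider an idealized run in which query $q$ is answered using $f_g\circ\Pi_q$ in place of $f_g$. By (b) and induction, its query point $x_q$ depends on $U$ only through $U\Pi_q$. Given $U\Pi_q$, the matrix $U$ sends each unit vector of $E_q^\perp$ to a uniform unit vector in a space of dimension at least $d-D$. Therefore
$$\mathbb E\operatorname{dist}(U^\top\pi(x_q),E_q)^2\le\frac{4\Lambda^2D}{d-D}.$$

Take $d$ large. By Markov's inequality and a union bound over all queries and schedules, all these distances are below $\rho_0$ with probability at least $1/2$. On that event, every forced run equals its idealized run, again by induction. The actual run is one of the forced runs, so (7) applies to its output. Averaging over the seed, some fixed $U$ gives $\mathbb E\|\nabla\hat f(\hat x)\|^2\gtrsim1$.

Finally, rescale to $F_{g,m}(x)=\frac{C_1\epsilon^2}L\hat f_g\big(\frac{Lx}{C_1\epsilon}\big)$, where $C_1$ bounds the smoothness of the $\hat f_g$. These functions are $L$-smooth, and all gradients are multiplied by $\epsilon$. The gap is at most $C\epsilon^2sR/L$, and the heterogeneity is at most $C\epsilon s$. Choose $\epsilon^2$ to be a small constant times $\min\{LA/(sR),\delta^2/s^2\}$. ∎

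### C.3 CHAINING THE STAGES

Let the stage variable $X$ have a distinguished *exit* coordinate $w$. Suppose that the stage functions $\Psi_{g,j}$ are such that $\Psi_{g,j}/s^2$ has scale $s$, and that their mean $\bar\Psi$ over $g$ does not depend on $j$. For stages $X_1,\dots,X_N$, set $w_0=2s$ and
$$\theta_j=\Gamma(w_{j-1}/s)\Big[1-\Gamma\Big(2\sum_{l\ge j}\Gamma(2w_l/s)\Big)\Big],$$
$$f=-\sum_{j=1}^N\Gamma(w_{j-1}/s)\,\bar\Psi(X_j),\qquad f_g=f-\sum_{j=1}^N\theta_j\cdot(\Psi_{g,j}-\bar\Psi)(X_j).$$
The mean of the $f_g$ is $f$. For a subspace $E$ of the stage space, write
$$E^{[j]}=\{X_j\in E,\ X_l=0\text{ for }l>j\},$$
with no constraint on earlier stages.

**Lemma 3.** *Each $f_g$ is $C$-smooth with bounded gradient, and $\|\nabla f_g-\nabla f\|\le Cs$. If $E\subseteq\{w=0\}$ confines $\Psi_{g,j}$, then $E^{[j]}$ confines $f_g$.*

*Proof.* By (S1)–(S3), $\theta_j$ has scale $s$. Every summand above is therefore $Cs$-Lipschitz and $C$-smooth. Splitting $f$ into even and odd $j$ and using (S3) shows that $f$ is $C$-smooth.

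If $\theta_j\ne0$, then $w_{j-1}>s$ and $w_l<s$ for all $l\ge j$. So at most one $\theta_j$ is nonzero at any point. Where $\theta_j=0$, its gradient also vanishes, because $\theta_j\ge0$. Thus at most one summand contributes to $\nabla(f_g-f)$ at a point, and at most two contribute to its difference between two points. This proves the first claim.

Near $E^{[j]}$, we have $|w_l|<s/2$ for $l\ge j$. There $f_g$ equals $-\Gamma(w_{j-1}/s)\Psi_{g,j}(X_j)$ plus a function of $X_1,\dots,X_{j-1}$. This proves the second claim. ∎

We always take $E_{\rm out}=\{X_N=0\}$. Within distance $1$ of it, there is a first index $j$ with $w_j<2s$. Since $\Gamma(w_{j-1}/s)=1$, the $X_j$-block of $-\nabla\tilde f$ is
$$\mathbf d=\nabla\bar\Psi(X_j)-\frac\lambda sX_j+\frac1s\Gamma'(w_j/s)\,\bar\Psi(X_{j+1})\,\mathbf 1_w.\tag{8}$$
Here $\mathbf 1_w$ is the exit direction, and the last term is absent if $j=N$.

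### C.4 THE STAR AND FIXED-ORDER CASES

Take $s=1$, $X=w$ and $N=2R+1$. Split the groups into the first $\lfloor G/2\rfloor$ and the rest. Call the first part *blocked* at odd $j$ and the second part *blocked* at even $j$.

Set $\Psi_{g,j}=0$ for blocked groups. For the others, let $\Psi_{g,j}$ be the multiple of $\phi(w)$ that makes $\bar\Psi=\phi$. This multiple is at most $3$.

In round $r=1,\dots,R$, assign $\{0\}^{[2r-1]}$ to queries of the first part and $\{0\}^{[2r]}$ to queries of the second. No query of the second part precedes a query of the first part in the same round. Lemma 3 and the boundedness of $\phi$ give conditions (a) and (b) of Lemma 2. By (6) and (8), $\mathbf d\ge1/2$, which gives (c). This proves (2). ∎

### C.5 THE FREE-ORDER CASE: CONSTRUCTION

Let $s=\lfloor G^{1/3}\rfloor$, so that $s^3\le G<8s^3$. Partition the groups into $s^2$ *classes* $c$, with sizes $m_c\in[s,8s]$. A *transversal* is a set of groups with at most one member in each class. Let $\Omega$ be the set of transversals of size at least $s^2/8$.

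The stage variable is
$$X=(u,e,y,z,w)\in\mathbb R^{s^2}\times\mathbb R^G\times\mathbb R^G\times\mathbb R^\Omega\times\mathbb R.$$
Write $e_c$ and $y_c$ for the subvectors indexed by class $c$. For $g\in c$, put $t_g=u_c+e_g$, and let $\mathbf p_g$ be the gradient of this linear function. The width $\rho\le1/(16s)$ in (S4) is fixed in C.7.

We need three auxiliary objects.

**A smoothed maximum** (Nesterov, 2005; Martins & Astudillo, 2016). Define
$$h(v)=\max_\alpha\{\langle\alpha,v\rangle-\tfrac12\|\alpha\|^2\},$$
where $\alpha$ ranges over probability vectors. The function $h$ is $1$-smooth. Its gradient is the probability vector with entries $\max\{v_i-\tau,0\}$, for a suitable threshold $\tau$. Also,
$$\max_iv_i-\tfrac12\le h(v)\le\max_iv_i,\qquad h(v+t\mathbf 1)=h(v)+t.$$

**An amplifier.** For $0<r\le\ell$, let $N_\pm=(r^2+\|v^\pm\|^2)^{1/2}$ and
$$W_{r,\ell}(v)=\ell\,\phi(N_+/\ell)+\ell\,\phi(-N_-/\ell).$$
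This function takes values in $[0,C\ell]$, is $2$-Lipschitz and is $C/r$-smooth. When $\rho=0$,
$$\nabla W_{r,\ell}(v)-\frac\lambda\ell v=\Big[\phi'\Big(\frac{N_+}\ell\Big)-\frac{\lambda N_+}\ell\Big]\frac{v^+}{N_+}+\Big[\phi'\Big(-\frac{N_-}\ell\Big)+\frac{\lambda N_-}\ell\Big]\frac{v^-}{N_-}.$$
If also $\|v^+\|\le\ell$, then (6) gives the entrywise inequality
$$\nabla W_{r,\ell}(v)-\frac\lambda\ell v\ \ge\ \frac{|v|}{2\sqrt{r^2+\|v\|^2}}.\tag{9}$$

**An encoding of transversals.** For each transversal $\omega$, including the empty one, let
$$\Phi_\omega(y)=\frac{\prod_{i\in\omega}y_i}{\prod_c\sqrt{1+\|y_c\|^2}}.$$
This is a tensor-product feature map, as in Stoudenmire & Schwab (2016). Indeed, $\Phi=\bigotimes_c\mathbf n_c$ for the unit vectors $\mathbf n_c=(1,y_c)/\sqrt{1+\|y_c\|^2}$, so $\|\Phi\|=1$. To couple $\Phi$ to $z$, let $\kappa(p,t)=p^2\phi(t/p)$ for $p>0$, and $\kappa(p,t)=0$ for $p\le0$.

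**The stage function.** For each class, define
$$V_c=\Gamma\big(u_c+h(e_c)-13\big)\,\big[1-\Gamma(s\|y_c^-\|^2)\big]\,\phi\big(\sqrt s\,[h(e_c+y_c)-h(e_c)]\big).$$
For a group $g$ in class $c(g)$, every stage uses $\Psi_g=C_0s+T_{1,g}+T_2+T_{3,g}+T_4+T_{5,g}$, where
$$\begin{aligned}
T_{1,g}&=\frac G{m_{c(g)}}\big[\phi(t_g/s)-\phi(0)\big],\\
T_2&=\frac1s\sum_c\big[V_c+W_{1/\sqrt s,\,1}(y_c)\big],\\
T_{3,g}&=\beta\sum_{\omega\in\Omega,\ g\notin\omega}\kappa\big(\Phi_\omega(y^+),z_\omega\big),\\
T_4&=W_{1,s}(z),\\
T_{5,g}&=Gs\,\phi(w/s)\,\frac{\sum_{\omega\in\Omega,\ g\in\omega}(z_\omega^+)^2/|\omega|}{s^2+\|z^+\|^2}.
\end{aligned}$$
The universal constants $C_0$ and $\beta>0$ are fixed below.

Informally, $T_1$ makes progress in $u$ leave a trace in $e$ of the groups that supplied it. The term $T_2$ copies this trace to $y$. Then $T_3$ turns it into coordinates $z_\omega$ that name sets of earlier groups, and $T_4$ enlarges those coordinates. Finally, $T_5$ shows the exit only to the named groups.

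**Lemma 4.** *The function $\Psi_g/s^2$ has scale $s$, and $T_{3,g}/\beta$ has scale $1$, uniformly in $\rho\ge0$.*

*Proof.* Since $G/m_c\le8s^2$, the function $T_{1,g}/s^2$ has scale $s$.

Each factor of $V_c$ has scale $s^{-1/2}$, and different classes use disjoint variables. So $T_2$ is bounded by $Cs$, is $C\sqrt s$-Lipschitz and is $C$-smooth. The bounds for $T_4$ were given above.

For any diagonal matrix $J$ with entries in $[0,1]$, the function $\langle Jz,z\rangle/(s^2+\|z\|^2)$ has scale $s$. Since $Gs/|\omega|\le64s^2$ on $\Omega$, rules (S1) and (S4) show that $T_{5,g}/s^2$ has scale $s$.

It remains to treat $T_{3,g}$. Differentiate $\Phi$ along a unit direction $\xi=(\xi_c)$. Then
$$\mathbf n_c'\perp\mathbf n_c,\qquad\|\mathbf n_c'\|\le\|\xi_c\|,\qquad\|\mathbf n_c''\|\le3\|\xi_c\|^2.$$
The terms of $\Phi'$ given by the product rule are mutually orthogonal, so $\|\Phi'\|\le1$. In $\Phi''$, the terms containing some $\mathbf n_c''$ have total norm at most $3$. The mixed terms for distinct pairs of classes are orthogonal, and their sum has norm at most $2$. Hence $\|\Phi''\|\le5$.

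Because $\phi'$ has compact support, $\kappa$ is $C$-smooth, with $\kappa\le Cp^2$ and $\|\nabla\kappa\|\le C\max\{p,0\}$. Together with $\|\Phi\|=1$, this shows that $\sum_\omega\kappa(\Phi_\omega(y),z_\omega)$ has scale $1$, whichever set of transversals is summed over.

The derivative of this sum in $y_i$ vanishes when $y_i=0$. Indeed, if $i\in\omega$ then $\Phi_\omega=0$, and if $i\notin\omega$ then $\Phi_\omega$ is even in $y_i$. Rule (S4) now applies. ∎

Fix $\beta\le1$ so that $\|\nabla T_{3,g}\|\le0.1$. Bars will denote means over $g$. We record
$$|\bar T_1|\le\frac1s\sum_c\Big(|u_c|+\frac{\|e_c\|}{\sqrt{m_c}}\Big)\le\|u\|+\frac{\|e\|}{\sqrt s},\qquad\bar T_5=s\,\phi(w/s)\frac{\|z^+\|^2}{s^2+\|z^+\|^2}.\tag{10}$$
The functions $T_2$, $\bar T_3$, $T_4$ and $\bar T_5$ all take values in $[0,Cs]$.

### C.6 NO GROUP FINDS THE EXIT

For a set $S$ of groups and $g\in S$, let $E(S,g)$ be the span of:

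- the vectors $\mathbf p_i$ with $i\in S$;
- the coordinate directions $y_i$ with $i\in S$;
- the coordinate directions $z_\omega$ with $\omega\subseteq S\setminus\{g\}$.

**Lemma 5.** *If $0<\rho\le1/(16s)$, then $E(S,g)$ confines $\Psi_g$.*

*Proof.* On $E(S,g)$ we have $u_c=\sum_{i\in c}e_i$ for every class. Also $e_i=y_i=0$ for $i\notin S$, and $z_\omega=0$ for $\omega\not\subseteq S\setminus\{g\}$. Consider points so close to $E(S,g)$ that each of these equalities holds with error less than $\rho$. Then $y_i^\pm$ and $z_\omega^\pm$ vanish for all these indices.

The gradient of $T_{1,g}$ is a multiple of $\mathbf p_g$. The gradients of the amplifiers involve only the permitted coordinates of $y$ and $z$. The term $T_{5,g}$ vanishes identically. In $T_{3,g}$, only the summands with $\omega\subseteq S\setminus\{g\}$ survive, and they involve only permitted coordinates.

Now consider $V_c$. It vanishes locally unless
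$$u_c+h(e_c)\ge14\qquad\text{and}\qquad s\|y_c^-\|^2\le2.$$
Assume both, and put $Y=\sum_{i\in c}\max\{e_i,0\}$. Then $14\le2Y+\rho$, so $Y\ge6.5$. Also,
$$\sum_{i\in c}\max\{-y_i,0\}\le\sqrt{m_c}\,\|y_c^-\|+m_c\rho\le4.5.$$
Thus both $v=e_c$ and $v=e_c+y_c$ satisfy $\sum_i\max\{v_i,0\}\ge2$.

The entries of $\nabla h(v)$ sum to $1$, so its threshold $\tau$ is at least $1/m_c$. For $i\notin S$ we have $v_i<2\rho\le1/m_c$. Hence $\alpha=\nabla h(e_c)$ and $\alpha'=\nabla h(e_c+y_c)$ are supported on $S$.

The $(u,e)$-gradient of $V_c$ is a linear combination of $\sum_i\alpha_i\mathbf p_i$ and $\sum_i\alpha_i'\mathbf p_i$. Its $y$-gradient is a linear combination of $\alpha'$ and $y_c^-$. All of these lie in $E(S,g)$. ∎

### C.7 THE GRADIENT STAYS LARGE

**Lemma 6.** *For a suitable universal $C_0$ and all sufficiently small $\rho>0$, condition (c) of Lemma 2 holds.*

*Proof.* By (S4), $\Psi_g$ and its gradient converge uniformly as $\rho\to0$, and so does $\nabla\tilde f$. It therefore suffices to prove the bound for $\rho=0$. We may assume that $\|\nabla\tilde f\|\le1$ at the point considered.

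We first show that $\bar\Psi\ge0$ at every stage of this point. The variables $u$ and $e$ appear only in $T_1$ and $T_2$. In $V_c$, the variable $u_c$ enters only through the first factor. Thus $|\partial_{u_c}\bar\Psi|\le C/s$, which gives $\|\nabla_u\bar\Psi\|\le C$. Likewise $\|\nabla_e\bar\Psi\|\le C\sqrt s$.

Comparing with the gradient of the quadratic term yields $\|u\|\le Cs$ and $\|e\|\le Cs^{3/2}$. These constants do not depend on $C_0$. By (10), a universal choice of $C_0$ ensures $|\bar T_1|\le C_0s$, and so $\bar\Psi\ge0$.

Now consider the stage $j$ in (8). The last term of (8) is a nonnegative multiple of $\mathbf 1_w$. Call a class *open* if $u_c+h(e_c)\ge15$. At least one of the following four cases occurs.

*Case 1: at least $s^2/2$ classes are not open.* In such a class, every $t_i$ is at most $15.5$. Move in the direction $\bar{\mathbf p}_c=m_c^{-1}\sum_{i\in c}\mathbf p_i$. This raises each $t_i$, and also $u_c+h(e_c)$, at rate $1+1/m_c$. It leaves the other two factors of $V_c$ unchanged. Since $\phi'(t/s)=1$ on $[-16,16]$, the argument for (6) gives
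$$\langle\mathbf d,\bar{\mathbf p}_c\rangle\ge\frac1{sm_c}\sum_{i\in c}\big[\phi'(t_i/s)-\lambda t_i\big]\ge\frac1{2s}.$$
These directions are orthogonal and have squared norm at most $2$. Hence $\|\mathbf d\|\ge1/4$.

*Case 2: at least $s^2/4$ open classes have $\|y_c^+\|<1$.* Apart from the contribution of $\bar T_3$, the $y_c$-block of $\mathbf d$ is
$$\frac1s\Big[\nabla_{y_c}V_c+\big(\nabla W_{1/\sqrt s,\,1}(y_c)-\lambda y_c\big)\Big].$$
The first vector is entrywise nonnegative, because each factor of $V_c$ is nonnegative and nondecreasing in $y_c$. The second is entrywise nonnegative by (9).

If $\|y_c\|\ge s^{-1/2}$, the second vector has norm at least $1/\sqrt8$. Otherwise the first vector equals $\sqrt s\,\nabla h(e_c+y_c)$, whose norm is at least $\sqrt{s/m_c}\ge1/\sqrt8$. Summing over these classes and restoring $\bar T_3$ gives
$$\|\mathbf d\|\ge1/\sqrt{32}-0.1>0.07.$$

*Case 3: at least $s^2/4$ classes have $\|y_c^+\|\ge1$, and $\|z^+\|<s$.* The numbers $\Phi_\omega(y^+)^2$ form a probability distribution on transversals. Under it, each class contributes a member independently, with probability $\|y_c^+\|^2/(1+\|y_c^+\|^2)$. This probability is at least $1/2$ for at least $s^2/4$ classes. By the symmetry of the fair binomial distribution,
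$$\sum_{\omega\in\Omega}\Phi_\omega(y^+)^2\ge\tfrac12.$$

The $z$-block of $\mathbf d$ is the sum of $\nabla_z\bar T_3$, $\nabla T_4-\lambda z/s$ and $\nabla_z\bar T_5$. All three are entrywise nonnegative, by $\phi'\ge0$, (9) and (10). If $\|z\|\ge1/2$, then (9) gives $\|\mathbf d\|\ge1/5$.

Otherwise we use $|\omega|\le s^2\le G/2$ to obtain
$$\partial_{z_\omega}\bar T_3=\beta\Big(1-\frac{|\omega|}G\Big)\partial_t\kappa\big(\Phi_\omega(y^+),z_\omega\big)\ge\frac\beta2\max\{\Phi_\omega(y^+)-|z_\omega|,0\}.$$
The triangle inequality gives $\|\mathbf d\|\ge\frac\beta2(2^{-1/2}-\frac12)\ge\beta/10$.

*Case 4: $\|z^+\|\ge s$.* By (10), the $w$-entry of $\mathbf d$ is at least $\frac12\phi'(w/s)-\lambda w/s$. Since $w/s<2$, this is at least $7/16$. ∎

### C.8 COMPLETING THE FREE-ORDER CASE

Chain $N=R+1$ stages. By (10), $\bar\Psi(X)\le Cs+2\|X\|$. Also $2\|X\|-\frac\lambda{2s}\|X\|^2\le64s$. Hence $\inf\tilde f\ge-CsN$, while $\tilde f(0)\le0$. Together with Lemmas 3 and 4, this gives condition (a) of Lemma 2. Lemma 6 gives condition (c).

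Fix a schedule. To every query of group $g$ in round $r=1,\dots,R$, assign the subspace $E(S,g)^{[r]}$. Here $S$ consists of $g$ and the groups visited before it in that round; for a top-tier star, $S=\{g\}$.

By Lemmas 3 and 5, this subspace confines $f_g$. The subspaces increase along the ring and from round to round, and all lie in $E_{\rm out}$. This is condition (b). Lemma 2 with $s\asymp G^{1/3}$ proves (1). ∎

## D PROOFS OF THE COROLLARIES

Write $a=LA/R$ and $\nu=\sigma^2/(GPMK)$. We use two published results.

- **Ghadimi & Lan (2013).** On an $L$-smooth function with gap at most $A$, $R$ steps of tuned SGD with gradient variance $\nu$ give $\mathbb E\|\nabla F\|^2\lesssim a+\sqrt{a\nu}$ at a random iterate. Every topology can take one such step per round.
- **Arjevani et al. (2023).** There are universal $c,c'>0$ with the following property. For $\epsilon\le c\sqrt{LA}$, randomized algorithms need at least $c'LA\sigma^2/\epsilon^4$ queries to guarantee $\mathbb E\|\nabla F\|\le\epsilon$ over all $L$-smooth functions with gap at most $A$ and all unbiased oracles with variance at most $\sigma^2$. Giving every client the same function and oracle yields $\mathcal E\gtrsim\min\{LA,\sqrt{a\nu}\}$.

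**Corollary 1.** If $\nu>a$, minibatch SGD achieves $O(\sqrt{a\nu})$. Otherwise, let $s$ be the largest power of two not exceeding
$$\max\big\{1,\ \min\{G^{1/3}/2,\ (a/\nu)^{1/3}\}\big\}.$$
Then $s^2\nu\le(a^2\nu)^{1/3}$ and $a/s\le4a/G^{1/3}+2(a^2\nu)^{1/3}$. Theorem 1 gives (3). ∎

**Corollary 2.** The condition on $R$ gives $G^{1/3}a\le\delta^2$ and $\sqrt{a\nu}\le LA$. The lower bounds therefore follow from Theorem 2 and the statistical bound above. The upper bounds come from minibatch SGD and Corollary 1.

The term $(a^2\nu)^{1/3}$ is at most $a/G^{1/3}$ when $\nu\le a/G$. It is at most $\sqrt{a\nu}$ when $\nu\ge a$. In every case,
$$(a^2\nu)^{1/3}=G^{1/9}\big(a/G^{1/3}\big)^{1/3}\big(\sqrt{a\nu}\big)^{2/3}\le G^{1/9}\big(a/G^{1/3}+\sqrt{a\nu}\big).\qquad∎$$

**Corollary 3.** Put $Q=P$ for a top-tier star and $Q=GP$ for a top-tier ring. Number the group rounds by their position $1,\dots,QR$ in time. Group rounds that run in parallel share a number.

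For the upper bounds, follow a chain of $QR$ consecutive group rounds. Since $\delta=0$, the client gradients in each of them average to $\nabla F$. A lower-tier star can take one exact gradient step per group round, which gives $O(LA/(QR))$. A lower-tier ring can run Algorithm 1 with clients in place of groups. The proof of Theorem 1 uses only smoothness and the fact that the node gradients in each pass average to $\nabla F$. It therefore gives $O(LA/(M^{1/3}QR))$.

For the lower bounds, apply Appendix C with $(G,R,\delta)$ replaced by $(M,QR,\zeta)$, and give client $m$ of every group the $m$-th function. Then $\delta=0$. Every predecessor of a query lies either in the same group round or in one with a smaller number. The subspace assignments of C.4 and C.8 thus still satisfy condition (b).

We obtain $\min\{LA/(QR),\zeta^2\}$ for a lower-tier star and $\min\{LA/(M^{1/3}QR),\zeta^2/M^{2/3}\}$ for a lower-tier ring. By the assumption on $PR$, each minimum equals its first argument. ∎
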